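# One Tuned Hyperparameter Can Erase the Advantage of Preferent Compression in Greedy Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn certifies greedy subset-of-data Gaussian processes (GPs) without a test set. If $M$ picks explain all $N$ samples, the certified risk is about $M/N$, a factor $\ln(N/M)$ below the classical compression bound. The certificate does not cover hyperparameters fitted on the whole dataset. We study the worst-case cost of fitting just one, for regression with the squared exponential kernel, when $M\to\infty$ and $M\le N^{1-c}$ for a fixed $c>0$. First, we construct distributions on which tuning the noise-to-signal ratio or the lengthscale over a short interval loses the entire gain. With three-dimensional inputs, the certificate reads $(1+o(1))M/N$ while the risk is $(1-o(1))(M/N)\ln(N/M)$. In higher dimension, the classical bound is also attained, with its leading constant, on non-consistent data. Second, we give a bound that is valid under any tuning of one hyperparameter. It matches these examples for the noise-to-signal ratio, and for the lengthscale when $M=N^{o(1)}$. Third, we show that estimating the noise variance by marginal likelihood can make the risk exceed the certificate by order $\sqrt{M/N}$. This last example needs high dimension, $M\gg\ln N$, and an error tolerance above the prior standard deviation. All constructions assume exact arithmetic.

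## 1 INTRODUCTION

A self-certified learner uses the same data to fit a model and to bound its risk. In practice, fitting a model includes choosing its hyperparameters. It therefore matters whether a certificate survives that choice, and what must replace it if it does not.

Compression bounds come in two forms. The classical one takes a union bound over all subsets of $M$ out of $N$ samples, and so pays $M\ln(N/M)$ (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995; Graepel et al., 2005). If the compression is *preferent*, or stable, meaning that deleting unselected samples leaves the selection unchanged, the logarithm disappears (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Recent work has refined bounds of the second kind and proved their tightness (Garatti and Campi, 2026; Paccagnan and Tirlea, 2026). Pick-to-Learn (P2L) makes them available for arbitrary learners (Paccagnan et al., 2023, 2025).

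Marks and Paccagnan (2025) showed that greedy subset-of-data GPs are instances of P2L with early stopping (P2L-ES). They credit preference for their improvement over an earlier compression bound for such models. To keep preference, they fit hyperparameters either on the picked points or on a reserved portion of the data, and they avoid empirical Bayes on the full sample. One may hope that this precaution costs more than it protects. A single scalar is usually about as expensive as one extra parameter (Feng and Simon, 2020). Indeed, for a fixed subset, tuning the noise level adds only $O(\ln N)$ to the complexity term.

We show that this hope fails once the subset is chosen greedily. Throughout, we treat regression with the squared exponential kernel and budgets $M\to\infty$, $M\le N^{1-c}$. First, we construct datasets on which successive picks read successive digits of one hyperparameter, and each digit decides where the final predictor errs. Second, we deduce that minimising the certificate over a short interval can reproduce the classical compression bound with its exact leading constant. Three input dimensions suffice in the consistent case. We also prove an upper bound that matches for the noise-to-signal ratio, and for the lengthscale when $M=N^{o(1)}$. Third, we show that the user need not search for a good certificate at all. In a high-dimensional example with $M\gg\ln N$ and a tolerance above the prior standard deviation, the maximum likelihood estimate of the noise variance already carries the harmful digits.

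The closest lower bounds are those of Floyd and Warmuth (1995) and Hanneke and Kontorovich (2019). They show that the logarithm is necessary for compression schemes designed for that purpose. Our probabilistic argument, which searches independent blocks for an unusually favourable sample, follows the same pattern. What is new is that the behaviour occurs in a standard algorithm, which is preferent at every fixed value of its hyperparameter.

Exponentially long regularisation paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Those results count active sets and do not address risk certificates. Reading the digits of a real parameter is the bit-extraction idea of Bartlett et al. (1998), which Le et al. (2026) apply to hyperparameter tuning with specially constructed objectives. Here the objective is fixed, and the GP posterior itself must do the extraction. Our upper bound combines the classical union bound with a breakpoint count of the kind used by Gupta and Roughgarden (2017).

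## 2 BACKGROUND

### 2.1 Greedy Subset-of-Data GPs

Let $D$ be a multiset of $N$ i.i.d. samples $z=(x,y)\in\mathbb R^d\times\mathbb R$ with law $P$. We use a zero-mean GP prior with covariance $s^2k_\ell$, where

$$k_\ell(x,x')=\exp\!\left(-\frac{\|x-x'\|^2}{2\ell^2}\right),$$

and Gaussian noise of variance $\sigma^2$. Write $\lambda=\sigma^2/s^2$ for the noise-to-signal ratio. Given $T\subseteq D$ with kernel matrix $K_T$, the posterior mean is

$$\mu_T(x)=\sum_{z\in T}\alpha_z\,k_\ell(x,x_z),\qquad \alpha=(K_T+\lambda I)^{-1}y_T,$$

with $\mu_\emptyset=0$. We call $\alpha_z$ the *weight* of $z$, and $y-\mu_T(x)$ the *residual* of $(x,y)$. Given a tolerance $\gamma>0$, a point is *inappropriate* if its absolute residual exceeds $\gamma$.

> **Algorithm 1: Greedy GP with early stopping**
>
> 1. Set $T=\emptyset$.
> 2. While $|T|<M$ and $D\setminus T$ contains an inappropriate point, add to $T$ a point of $D\setminus T$ with the largest absolute residual.
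> 3. Return $T$ and $\mu_T$.

Ties are broken by any fixed order. Let $V$ be the number of inappropriate points left in $D\setminus T$. The *risk* $R$ is the $P$-probability that a new point is inappropriate for the returned predictor.

### 2.2 The P2L-ES Certificate

Suppose that $\lambda$ and $\ell$ are fixed before $D$ is drawn. Theorem 1 of Marks and Paccagnan (2025) states that, with probability at least $1-\delta$,

$$R\le\bar\varepsilon(|T|+V,\delta).\tag{1}$$

The only property of $\bar\varepsilon$ that we need is Proposition 8 of Campi and Garatti (2023):

$$\bar\varepsilon(k,\delta)\le\frac kN+\frac{2\sqrt{k+1}}{N}\left(\sqrt{\ln(k+1)}+4+\sqrt{\ln(1/\delta)}\right)+\frac{\ln(1/\delta)}{N}.\tag{2}$$

We now free one hyperparameter $\theta\in\{\lambda,\ell\}$ and hold the other fixed. Tuning $\sigma^2$ or $s^2$ amounts to tuning $\lambda$. Nominal values $\lambda_0,\ell_0>0$ are given, and $\theta_0$ denotes that of the free hyperparameter. We write $T_\theta,V_\theta,R_\theta$ for the resulting outputs.

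All asymptotic statements refer to fixed $\delta,c\in(0,1)$ and to the regime

$$N\to\infty,\qquad M\to\infty,\qquad M\le N^{1-c}.\tag{3}$$

We abbreviate

$$n=\frac NM,\qquad \Gamma=\frac MN\ln\frac NM .$$

## 3 THE HYPERPARAMETER PATH

Our examples rest on one deterministic construction. Fix $J\ge1$ and a finite set $\mathcal D$ of integers, the *digits*, with $H=\max_{i\in\mathcal D}|i|\ge1$. Put $B=4H+1$ and

$$\tau(\mathbf i)=\sum_{j=1}^J i_jB^{-j},\qquad \mathbf i\in\mathcal D^J .$$

Note that $|\tau(\mathbf i)|\le1/4$. A *run* is a set of consecutive elements of $\mathcal D$. We write the free hyperparameter as $\theta=\theta_0(1+t)$.

**Proposition 1.** *Let $q\ge1$, $d=2q+1$ and $M=J+2$. For every sufficiently small $\eta>0$, there are labelled points in $\mathbb R^d\times\mathbb R$ of three kinds:*

- *two anchors $z_0$ and $z_-$;*
- *a candidate $z_{j,i}$ for each $1\le j\le J$ and $i\in\mathcal D$;*
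- *a probe $\hat z_{j,A}$ for each $1\le j\le J$ and each $A\subseteq\mathcal D$ that is a union of at most $q$ runs.*

*Let $D$ be any multiset of these points that contains both anchors and all candidates, and let $|t|\le\eta$. Then:*

*(a) Algorithm 1 picks $z_0,z_{1,i_1},\dots,z_{J,i_J},z_-$, in this order, for some $\mathbf i\in\mathcal D^J$.*

*(b) Among all the constructed points, the inappropriate ones at termination are exactly the probes $\hat z_{j,A}$ with $i_j\in A$.*

*(c) If $|t/\eta-\tau(\mathbf i')|\le B^{-J}/8$ for some $\mathbf i'\in\mathcal D^J$, then $\mathbf i=\mathbf i'$.*

*Moreover, when $\theta=\lambda$:*

*(d) Every $\eta$ below a threshold depending only on $J$ and $\mathcal D$ works for all sufficiently large $\lambda_0$. The labels can be chosen to have absolute values tending to $\gamma$ as $\lambda_0\to\infty$.*

In particular, $(M-2)L+2$ points in $\mathbb R^3$ can produce $L^{M-2}$ different subsets along a one-parameter path.

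The proof is in Appendix A. The candidates form a tight cluster, within which the slope of the posterior mean depends on $t$. Each pick rounds that slope to a digit, and its effect on the posterior subtracts the digit, exposing the next one. The probes lie far away, where the sign of $\mu_T$ is determined by a single pick.

## 4 TUNING ON THE TRAINING DATA

### 4.1 The Lower Bound

**Theorem 1.** *Assume (3), fix $\gamma,\lambda_0,\ell_0>0$, and let $\theta$ be either $\lambda$ or $\ell$. In each of the following cases, there are finitely supported distributions $P_N$ and intervals $\Theta_N$ centred at $\theta_0$ such that, with probability tending to one, $|T_\theta|=M$ for all $\theta\in\Theta_N$ and the stated conclusions hold.*

*(a) For $d=3$,*

$$R_\theta=(1-o(1))\,\Gamma\ \text{ for all }\theta\in\Theta_N,\qquad \min_{\theta\in\Theta_N}V_\theta=0 .$$

*(b) For any fixed $p\in(0,1)$, in some dimension $d\le N/M$,*

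$$R_\theta=p\ \text{ for all }\theta\in\Theta_N,\qquad \min_{\theta\in\Theta_N}\frac{V_\theta}{N}\le p-(1-o(1))\sqrt{2p(1-p)\,\Gamma}.$$

The proof is in Appendix B.1. Consider a user who minimises $|T_\theta|+V_\theta$ over $\Theta_N$ and then reports (1). In case (a), inequality (2) shows that the reported value is at most $(1+o(1))M/N$, which is too small by a factor $(1-o(1))\ln(N/M)$.

In case (b), the reported value is at most $V/N+M/N+O(\sqrt{\ln N/N})$. Both added terms are $o(\sqrt\Gamma)$, so the risk exceeds the report by at least $(1-o(1))\sqrt{2p(1-p)\Gamma}$. For $M=\lfloor\sqrt N\rfloor$, the certificate allows a margin of order at most $\sqrt{\ln N/N}$ over the empirical risk. The true margin is of order $N^{-1/4}\sqrt{\ln N}$.

### 4.2 A Certificate That Survives Tuning

Let $\mathrm{kl}(a\|p)$ be the divergence between Bernoulli laws, and put $\mathrm{kl}^{-1}(a,b)=\sup\{p:\mathrm{kl}(a\|p)\le b\}$.

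**Theorem 2.** *Let $1\le M<N$. Put $Z=2M$ if $\theta=\lambda$, and $Z=2(M+1)!$ if $\theta=\ell$. For every $d$ and $P$, with probability at least $1-\delta$, the following holds simultaneously for all $\theta>0$ and all $T\subseteq D$ of size $m\le M$. The risk $R$ of $\mu_T$ and its number $V$ of inappropriate points in $D\setminus T$ satisfy*

$$R\le\frac1N+\mathrm{kl}^{-1}\!\left(\frac{V}{N-m},\ \frac{\ln\binom Nm+\ln\frac{(M+1)(2ZN+1)}{\delta}}{N-m}\right).\tag{4}$$

The proof is in Appendix B.2. Under (3), with $m=M$ and $\theta=\lambda$, the second argument of $\mathrm{kl}^{-1}$ is $(1+o(1))\Gamma$. Hence (4) gives $R\le(1+o(1))\Gamma$ when $V=0$. When $R=p$, it gives

$$V/N\ge p-(1+o(1))\sqrt{2p(1-p)\Gamma}.$$

Both statements match Theorem 1. So, in these two cases, no certificate that is a nondecreasing function of $|T|$ and $V$ can improve on (4) at leading order and remain valid under tuning.

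For the lengthscale, $\ln Z$ adds about $M\ln M$. The bounds then match when $M=N^{o(1)}$. In general, their complexity terms differ by a factor of at most $1/c+o(1)$.

For a subset with fixed indices, the same proof gives (4) without the binomial coefficient. Thus tuning $\lambda$ without selection is cheap, and by (1) so is selection without tuning. The loss comes from combining them.

## 5 EMPIRICAL BAYES

The usual way to set a GP hyperparameter is to maximise the marginal likelihood of the whole dataset. This rule ignores both the picks and the certificate, yet it can still invalidate (1).

**Theorem 3.** *Assume (3) and $M/\ln N\to\infty$. Fix $s=1$, $\ell>0$ and $\gamma>1$. Let $\hat\sigma^2$ maximise the marginal likelihood of $D$, and run Algorithm 1 with this noise variance. There are finitely supported distributions $P_N$, in dimension $O(N^3)$, such that with probability tending to one the maximiser exists, is unique, and*

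$$R\ge\bar\varepsilon(|T|+V,\delta)+(1-o(1))\sqrt{\frac{M}{2\pi N}} .$$

The proof is in Appendix C. We arrange that the digits of $\hat\sigma^2$ record how often each of $M-2$ probes was sampled. The greedy picks read these digits, and the final predictor errs on exactly those probes that the sample under-represents.

## 6 CONCLUSIONS

The certificate of Marks and Paccagnan (2025) cannot be extended to cover even one real hyperparameter fitted on the full sample. For the noise-to-signal ratio, the worst-case guarantee after tuning is the classical compression bound, to leading order in the two cases of Theorem 1.

Our examples are worst-case and need very fine precision. They do not contradict (1), nor do they show that any reported experiment is invalid. If $\theta$ is rounded to a grid of $G$ values chosen in advance, a union bound restores (1) with $\delta/G$ in place of $\delta$; Reeb et al. (2018) use this remedy for PAC-Bayesian GPs. The values used in Theorem 1 form a grid with $\ln G=(1-o(1))M\ln(N/M)$.

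Two gaps remain. For the lengthscale and polynomially large $M$, we do not know whether the additional $M\ln M$ in Theorem 2 is needed. For empirical Bayes, Theorem 3 is a factor of order $\sqrt{\ln(N/M)}$ below the upper bound, and we have no example in fixed dimension.

# Appendix

By rescaling the inputs, we take $\ell_0=1$ in all constructions.

## A ADDITIONAL MATERIAL FOR SECTION 3

We first design scores that read digits. We then realise them as GP residuals.

### A.1 Scores That Read Digits

Let $\mathcal C=\{0\}\cup(\{1,\dots,J\}\times\mathcal D)$. The index $0$ has *stage* $0$, and $(j,i)$ has stage $j$. The *path* of $\mathbf i\in\mathcal D^J$ is the sequence $a_0=0$, $a_1=(1,i_1),\dots,a_J=(J,i_J)$.

Given vectors $v_a\in\mathbb R^2$, numbers $b_a$ and functions $\beta_1,\dots,\beta_J$, define scores along a path by

$$S_0(a;t)=b_a,\qquad S_j(a;t)=b_a+\beta_j(t)\sum_{l=0}^{j-1}\|v_a-v_{a_l}\|^2\quad(1\le j\le J).$$

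**Lemma 1.** *Suppose that each $\beta_j$ is positive and $C^2$ near $0$, that $\beta_j'(0)\ne0$, and that $j\beta_j(0)$ is strictly increasing in $j$. For every sufficiently small $\eta>0$, there are $v_a,b_a$ such that the following hold along the path of every $\mathbf i$.*

*(i) If $|t|\le\eta$ and $0\le j\le J$, every index of stage $j$ has a strictly larger score $S_j$ than every index of another stage.*

*(ii) If $|t/\eta-\tau(\mathbf i)|\le B^{-J}/8$ and $1\le j\le J$, then $(j,i_j)$ is the unique maximiser of $S_j$.*

*The second coordinate of $v_a$ depends only on the stage and increases strictly with it.*

*Proof.* Put $\bar\beta_j=\beta_j(0)$ and $g_j=\bar\beta_j/\beta_j'(0)$. Set $o_0=0$, and define $o_j$ recursively by

$$\sum_{l=0}^{j-1}(o_j-o_l)=g_j .$$

Choose $\nu_j$ with $(j-1)\bar\beta_{j-1}<\nu_j<j\bar\beta_j$, where the left side is $0$ for $j=1$. Set $v_0=(0,0)$ and $b_0=0$. For $a=(j,i)$, write $\xi=iB^{-j}$ and set

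$$v_a=(o_j+\eta\xi,\ \Lambda^j),\qquad b_a=-\nu_j\Lambda^{2j}-\bar\beta_j\big(2g_j\eta\xi+(j+1)\eta^2\xi^2\big),$$

where $\Lambda>1$ will be large.

*Proof of (i).* For $\eta\le1$, the first coordinates and the second term of $b_a$ are bounded independently of $\Lambda$. Hence, for large $\Lambda$, the index $0$ is the unique maximiser of $S_0$.

Now let $j\ge1$. An index $a$ of stage $j'\ge j$ has

$$S_j(a;t)=\Lambda^{2j'}\big(j\beta_j(t)-\nu_{j'}+O(1/\Lambda)\big),$$

whereas an index of stage below $j$ has $S_j=O(\Lambda^{2j-2})$. For $t$ near $0$, the quantity $j\beta_j(t)-\nu_{j'}$ is bounded away from zero. It is positive when $j'=j$ and negative when $j'>j$. A single large $\Lambda$ therefore gives (i) for all small $\eta$. We fix such a $\Lambda$.

*Proof of (ii).* Write $t=\eta\tau$ and $\Xi=\sum_{l=1}^{j-1}i_lB^{-l}$. For $a=(j,i)$, up to terms independent of $i$,

$$S_j(a;t)=2g_j\eta\xi\big(\beta_j(t)-\bar\beta_j\big)+\eta^2\beta_j(t)\big(j\xi^2-2\xi\Xi\big)-(j+1)\bar\beta_j\eta^2\xi^2 .$$

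Since $g_j(\beta_j(t)-\bar\beta_j)=\bar\beta_j\eta\tau+O(\eta^2)$, this equals

$$-\eta^2\bar\beta_j\big(\xi-(\tau-\Xi)\big)^2+O(\eta^3),$$

again up to terms independent of $i$. The remainder is uniform over $|\tau|\le1$.

The digits after position $j$ contribute at most $HB^{-j}/(B-1)=B^{-j}/4$ in absolute value to $\tau(\mathbf i)$. So $\tau-\Xi$ is within $\frac38B^{-j}$ of $i_jB^{-j}$, and at least $\frac58B^{-j}$ from every other value of $\xi$. For small $\eta$, the quadratic term decides the comparison within stage $j$. Part (i) handles the other stages. ∎

### A.2 Proof of Proposition 1

Each step establishes finitely many strict inequalities between continuous functions, with $t$ ranging over compact sets. These inequalities survive all sufficiently small perturbations made in later steps. We require $\eta<1/(2J+1)$. Below, $\lambda$ and $\ell$ denote the values corresponding to $t$.

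**Step 1: the cluster.** Put

$$Y=\gamma\left(1+\frac{J+1/2}{\lambda_0}\right),\qquad r_j(t)=\frac{Y\lambda}{\lambda+j}.$$

Since $|\lambda/\lambda_0-1|\le\eta<1/(2J+1)$, we have $r_{J+1}(t)<\gamma<r_J(t)$. We can thus choose $y_-$ slightly above $\gamma$ so that, for all $|t|\le\eta$,

$$r_{J+1}(t)<\gamma<y_-<r_J(t),\qquad \frac{y_-\lambda}{1+\lambda}<\gamma .\tag{A.1}$$

The functions

$$\beta_j(t)=\frac{Y}{2\ell^2(\lambda+j)}$$

satisfy the assumptions of Lemma 1, whichever hyperparameter is free. Take $v_a,b_a$ from that lemma. For small $\epsilon>0$, define the *cluster points*

$$z_a=(x_a,y_a)=(\sqrt\epsilon\,v_a,\ Y+\epsilon b_a),\qquad a\in\mathcal C .$$

Suppose that $T$ consists of the first $j$ points of a path, where $0\le j\le J+1$. Then $K_T=\mathbf 1\mathbf 1^\top+O(\epsilon)$, so every weight equals $Y/(\lambda+j)+O(\epsilon)$. Also,

$$k_\ell(x_a,x_{a'})=1-\frac{\epsilon\|v_a-v_{a'}\|^2}{2\ell^2}+O(\epsilon^2).$$

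Every cluster residual is therefore $r_j(t)+O(\epsilon)$. More precisely, for $j\le J$,

$$y_a-\mu_T(x_a)=\Big(Y-\sum_{z\in T}\alpha_z\Big)+\epsilon S_j(a;t)+O(\epsilon^2),$$

where the first term does not depend on $a$.

Fix $\epsilon$ small enough. By (A.1) and Lemma 1, the following then hold along every path.

- After $j\le J$ picks, all cluster residuals exceed $y_-$, and the largest belongs to stage $j$. Under the condition in Lemma 1(ii), it belongs to $(j,i_j)$.
- After $J+1$ picks, all cluster residuals lie in $(0,\gamma)$ and all weights are positive.

**Step 2: separating runs by hyperplanes.** For small $\zeta>0$, put $u_0=0$ and $u_a=\sqrt\epsilon\,v_{a,2}+\zeta i$ for $a=(j,i)$. Move the inputs into $\mathbb R^{2q+1}$ by setting

$$x_a=\big(\sqrt\epsilon\,v_{a,1},\ u_a,\ \zeta u_a^2,\dots,\zeta u_a^{2q}\big).$$

For small $\zeta$, Step 1 remains valid. The numbers $u_a$ are then distinct, and ordered first by stage and then by digit.

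Fix $j$ and a union $A$ of at most $q$ runs. Place a root just before and just after each maximal run. This gives a polynomial of degree at most $2q$ that is positive at $u_a$ for $a\in\{j\}\times A$ and negative at all other $u_a$. For $A=\emptyset$, use the constant $-1$. The polynomial is an affine function of the last $2q$ coordinates of $x_a$. So there are $\omega=\omega_{j,A}$, with first coordinate zero, and $\kappa=\kappa_{j,A}$ such that

$$\omega\cdot x_a>\kappa\ \text{ for }a\in\{j\}\times A,\qquad \omega\cdot x_a<\kappa\ \text{ for all other }a\in\mathcal C .\tag{A.2}$$

**Step 3: the negative anchor.** Let $e_1$ be the first coordinate vector. Put $x_-=\Delta e_1$ and $z_-=(x_-,-y_-)$, with $\Delta$ large. Replace each $\omega$ by $\omega+(\kappa/\Delta)e_1$. Then $\omega\cdot x_-=\kappa$, and (A.2) still holds for large $\Delta$. In particular, $\omega\ne0$.

As $\Delta\to\infty$, the kernel between $x_-$ and the cluster tends to zero uniformly in $t$. Until it is picked, $z_-$ thus has absolute residual tending to $y_-$. For large $\Delta$, it loses to the cluster in the first $J+1$ iterations. It is then the only inappropriate anchor or candidate, and is picked last.

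After this pick, the cluster weights remain positive and the cluster residuals remain in $(0,\gamma)$. The weight of $z_-$ tends to $-y_-/(1+\lambda)<0$. Its absolute residual tends to $y_-\lambda/(1+\lambda)$, which is below $\gamma$ by (A.1). Hence, for large $\Delta$, all anchors and candidates are appropriate at termination.

**Step 4: the probes.** Put $\hat z_{j,A}=(W\omega_{j,A},-\gamma)$, with $W$ large. As $W\to\infty$, the prediction at every probe tends to zero, uniformly over paths, iterations and $t$. The absolute residuals of the probes therefore tend to $\gamma$, while those of the picks above exceed $\gamma$ by a fixed margin. For large $W$, no probe is ever picked. This proves (a) and (c).

At termination,

$$\mu_T(W\omega)=e^{-W^2\|\omega\|^2/(2\ell^2)}\sum_{z\in T}\alpha_z\,e^{-\|x_z\|^2/(2\ell^2)}\,e^{W\omega\cdot x_z/\ell^2}.$$

By (A.2) and $\omega\cdot x_-=\kappa$, exactly one pick maximises $\omega\cdot x_z$. It is $z_{j,i_j}$ if $i_j\in A$, and $z_-$ otherwise. The weights are bounded and bounded away from zero, uniformly over paths and $t$. For large $W$, the sign of $\mu_T(W\omega)$ is thus the sign of the maximiser's weight, which is positive exactly when $i_j\in A$. The probe's absolute residual is $\gamma+\mu_T(W\omega)$, and (b) follows.

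**Proof of (d).** When $\theta=\lambda$,

$$\beta_j(t)=\frac{Y}{2\lambda_0}\cdot\frac1{1+t+j/\lambda_0}.$$

Apply Lemma 1 instead to the functions $1/(1+t)$. The resulting threshold on $\eta$ depends only on $J$ and $\mathcal D$. For such an $\eta$, the lemma's strict inequalities persist for the functions $1/(1+t+j/\lambda_0)$ once $\lambda_0$ is large. Multiplying these functions and all $b_a$ by $Y/(2\lambda_0)$ preserves the order of the scores. Steps 1–4 then apply unchanged.

Finally, $\gamma<y_-<Y$ and $Y\to\gamma$ as $\lambda_0\to\infty$. Choosing $\epsilon$ with $\epsilon\max_a|b_a|\le1/\lambda_0$ gives the claim about the labels. ∎

## B ADDITIONAL MATERIAL FOR SECTION 4

### B.1 Proof of Theorem 1

Apply Proposition 1 with

$$J=M-2,\qquad L=\lfloor n/\ln^3N\rfloor,\qquad \mathcal D=\{1,\dots,L\},$$

and let $\Theta_N=[\theta_0(1-\eta),\theta_0(1+\eta)]$. By (3), $n\ge N^c$, so $L=n^{1-o(1)}$.

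Spread a mass $w=1/\ln N$ evenly over the $JL+2$ anchors and candidates. Each receives at least $(1-o(1))\ln^2N/N$. The probability that any of them is missing from $D$ is therefore at most

$$N\exp\big(-(1-o(1))\ln^2N\big)\to0 .\tag{B.1}$$

When none is missing, Proposition 1 applies. Every $\theta\in\Theta_N$ then gives $M$ picks, and every $\mathbf i\in\mathcal D^J$ is realised, by $t=\eta\tau(\mathbf i)$.

**Part (a).** Take $q=1$, so that $d=3$. Give each probe $\hat z_{j,\{i\}}$ mass $h/N$, where

$$h=\ln n-5\ln\ln N=(1-o(1))\ln n .$$

These probes have total mass at most $1/\ln^2N$. Put all remaining mass on $z_0$. By Proposition 1(b), every $\theta\in\Theta_N$ has risk $Jh/N=(1-o(1))\Gamma$.

A given probe is absent from $D$ with probability

$$\chi=(1-h/N)^N=(1+o(1))\frac{\ln^5N}{n}.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that all $L$ probes of a given stage occur is at most

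$$(1-\chi)^L\le\exp\big(-(1+o(1))\ln^2N\big).$$

By a union bound, with probability tending to one, each stage $j$ has an absent probe $\hat z_{j,\{i_j\}}$. The value of $\theta$ that realises this $\mathbf i$ has $V_\theta=0$.

**Part (b).** Take $q=L$, so that every subset of $\mathcal D$ has a probe and $d=2L+1\le n$ for large $N$. Put $p'=p/(1-w)$, which tends to $p$. With the remaining probability $1-w$, draw a probe $\hat z_{j,A}$ as follows. The stage $j$ is uniform, and each digit belongs to $A$ independently with probability $p'$. By Proposition 1(b), every $\theta\in\Theta_N$ has risk $(1-w)p'=p$.

Let $n_j$ be the number of probes drawn from stage $j$. Let $V_{j,i}$ count those whose set contains $i$. Then

$$\min_{\theta\in\Theta_N}V_\theta=\sum_{j=1}^J\min_{i\in\mathcal D}V_{j,i}.$$

Chernoff's bound shows that, with probability tending to one, $n_j=(1+o(1))n$ for all $j$. Conditionally on the $n_j$, the variables $V_{j,i}$ are independent, with laws $\mathrm{Bin}(n_j,p')$.

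We use the standard binomial moderate deviation estimate. If $p'\to p\in(0,1)$, $x\to\infty$ and $x=o(\sqrt m)$, then

$$\mathbb P\Big\{\mathrm{Bin}(m,p')\le mp'-x\sqrt{mp'(1-p')}\Big\}=e^{-(1+o(1))x^2/2}.$$

Fix $\varsigma\in(0,1)$ and take $x^2=2(1-\varsigma)\ln n$. Each $V_{j,i}$ falls this far below its mean with probability $n^{-1+\varsigma+o(1)}$. A given stage has no such digit with probability at most $\exp(-n^{\varsigma-o(1)})$. Since $n\ge N^c$, a union bound over the stages gives, with probability tending to one,

$$\min_\theta V_\theta\le p'\sum_jn_j-(1-o(1))\,M\sqrt{2(1-\varsigma)p(1-p)\,n\ln n}.$$

Now $M\sqrt{n\ln n}=N\sqrt\Gamma$. Also $p'\sum_jn_j=pN+O_{\mathbb P}(\sqrt N)$, and $\sqrt N=o(N\sqrt\Gamma)$. The distribution does not depend on $\varsigma$, so we may let $\varsigma$ tend to zero sufficiently slowly. ∎

### B.2 Proof of Theorem 2

Fix $m\le M$ sample indices and condition on the corresponding multiset $T$. For a point $z=(x,y)$, Schur's formula gives

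$$\big(y\pm\gamma-\mu_T(x)\big)\det(K_T+\lambda I)=\det\begin{pmatrix}K_T+\lambda I&y_T\\ k_\ell(x,T)&y\pm\gamma\end{pmatrix},$$

and $\det(K_T+\lambda I)>0$.

As a function of $\lambda$, the right side is a polynomial of degree at most $m$. As a function of $1/\ell^2$, it is a linear combination of at most $(m+1)!$ real exponentials. By Rolle's theorem, such a combination has fewer than $(m+1)!$ real zeros unless it vanishes identically.

If either of the two functions vanishes identically, $z$ is appropriate for all $\theta$, and we say that it has no *critical values*. Otherwise, its critical values are the zeros of the two functions. There are at most $Z$ of them. The appropriateness of $z$ is constant on every interval that contains none.

For a Borel set $I\subseteq(0,\infty)$, let $\nu(I)$ be the expected number of critical values in $I$ when $z\sim P$. The measure $\nu$ has total mass at most $Z$. Cut $(0,\infty)$ at the points where its distribution function first reaches a positive multiple of $1/N$. This gives at most $2ZN+1$ pieces. Each is either a single point or an open interval of $\nu$-mass at most $1/N$.

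For a piece $I$, let $U_I$ be the set of points that are inappropriate throughout $I$. For every $\theta\in I$,

$$R\le P(U_I)+\frac1N,\qquad V\ge\big|\{z\in D\setminus T:z\in U_I\}\big| .$$

The sets $U_I$ depend only on $T$ and $P$, and the other $N-m$ samples are independent of $T$. By Chernoff's bound, except with probability $\delta'$,

$$P(U_I)\le\mathrm{kl}^{-1}\!\left(\frac{|\{z\in D\setminus T:z\in U_I\}|}{N-m},\ \frac{\ln(1/\delta')}{N-m}\right).$$

Take $\delta'=\delta\big/\big((M+1)\binom Nm(2ZN+1)\big)$ and apply a union bound over $m$, the index sets and the pieces. Since $\mathrm{kl}^{-1}$ is nondecreasing in its first argument, (4) follows. ∎

## C ADDITIONAL MATERIAL FOR SECTION 5

### C.1 The Marginal Likelihood Near White Noise

Let $s=1$. Write the kernel matrix of the full dataset as $I+E$, where $E$ is symmetric with zero diagonal, and put $u=1+\sigma^2$. Maximising the marginal likelihood means minimising

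$$f(u)=y^\top(uI+E)^{-1}y+\ln\det(uI+E)\quad\text{over }u>1 .$$

**Lemma 2.** *Fix $N$ and $\gamma>1$. If $\|E\|$ and $\max_i\big||y_i|-\gamma\big|$ are small enough, then $f$ has a unique minimiser, and it satisfies*

$$\hat u=\frac{\|y\|^2}{N}-\frac{2\,y^\top Ey}{\|y\|^2}+O(\|E\|^2).$$

*The neighbourhood and the implied constant depend only on $N$ and $\gamma$.*

*Proof.* When $E=0$ and all $|y_i|=\gamma$, we have $f(u)=N(\gamma^2/u+\ln u)$. On $[1,\infty)$, this function has the unique minimiser $\gamma^2>1$, at which its second derivative is positive.

For $\|E\|\le1/2$, we have $f(u)\ge N\ln(u-1/2)$. For nearby $(E,y)$, minimisation is therefore confined to a fixed compact interval, on which $f$ is jointly smooth in $(u,E,y)$. By continuity and the implicit function theorem, the minimiser is unique and smooth in $(E,y)$. Since $\operatorname{tr}E=0$,

$$f'(u)=\frac Nu-\frac{\|y\|^2}{u^2}+\frac{2\,y^\top Ey}{u^3}+O(\|E\|^2).$$

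Solving $f'(u)=0$ to first order in $E$ gives the claim. ∎

### C.2 Proof of Theorem 3

**Step 1: the core distribution.** Put $J=M-2$, $w=1/\ln N$ and $\bar n=N(1-w)/J$. Define

$$\mathcal N=\{m\in\mathbb Z:|m-\bar n|\le\sqrt{\bar n}\,\ln N\},$$

$$\mathcal D=\{-m(m-1):m\in\mathcal N\},\qquad A=\{-m(m-1):m\in\mathcal N,\ m<\bar n\}.$$

For large $N$, the elements of $\mathcal N$ are positive. The map $m\mapsto-m(m-1)$ is then strictly decreasing on $\mathcal N$, so $A$ is a single run.

Apply Proposition 1(d) with $q=1$ and $\lambda_0=\gamma^2/\rho$. The small numbers $\eta$ and $\rho$ are fixed in Step 3. Spread mass $w$ evenly over the anchors and candidates, and give each probe $\hat z_{j,A}$ mass $\bar n/N$. We call these the *core points*.

Let $n_j$ be the number of draws of $\hat z_{j,A}$. Since $|\mathcal D|\le n/\ln^3N$ for large $N$, estimate (B.1) applies. Together with Chernoff's bound, it shows that with probability tending to one all anchors and candidates occur and all $n_j$ lie in $\mathcal N$. On this event, put $i_j=-n_j(n_j-1)\in\mathcal D$.

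**Step 2: spreading out the copies.** Put

$$\rho_j=\tfrac12N\gamma^2\eta B^{-j}.$$

We will have $0<\rho<\rho_j<1$ for all $j$. Let $Q=N^3$, and take orthonormal vectors $f_1,\dots,f_Q,f_1',\dots,f_J'$ in $Q+J$ new coordinates.

To sample from $P_N$, draw a core point and an independent uniform index $\iota\in\{1,\dots,Q\}$. Keep the label, and add to the input the offset

$$\sqrt{\ln(1/\rho)}\,f_\iota\quad\text{for an anchor or a candidate,}$$

$$\sqrt{\ln(1/\rho_j)}\,f_\iota+\sqrt{\ln(\rho_j/\rho)}\,f_j'\quad\text{for the probe of stage }j .$$

All offsets have squared norm $\ln(1/\rho)$. With probability at least $1-1/N$, the $N$ indices are distinct. We work on this event and on that of Step 1.

Consider two points with different indices. If both are copies of the probe of stage $j$, their kernel is $\rho_j$. Otherwise their offsets are orthogonal, and their kernel is $\rho$ times that of their core points.

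Suppose that $T$ contains no probe. Then $K_T=\rho K_T^{\rm core}+(1-\rho)I$. At any point whose index does not occur in $T$, the posterior mean therefore equals that of the core problem with

$$\lambda=\frac{u-\rho}{\rho}=\lambda_0(1+t),\qquad t=\frac{u-\rho}{\gamma^2}-1 .\tag{C.1}$$

If $|t|\le\eta$, induction over the iterations shows that Algorithm 1 follows a valid execution on the core points. By Proposition 1(a), it never picks a probe.

**Step 3: the estimator writes the digits.** The entries of $E$ between distinct copies of the probe of stage $j$ equal $\rho_j$. All other entries are at most $\rho$. By Proposition 1(d), all labels tend to $\pm\gamma$ as $\rho\to0$, and copies of a probe share the same label.

For small $\eta$, Lemma 2 thus gives

$$\hat u=\gamma^2-\frac2N\sum_{j=1}^J\rho_j\,n_j(n_j-1)+O(\eta^2)+o_\rho(1)=\gamma^2\big(1+\eta\,\tau(\mathbf i)\big)+O(\eta^2)+o_\rho(1).$$

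Here $N$ is fixed, and the constant in $O(\eta^2)$ depends only on $N$ and $\gamma$. The term $o_\rho(1)$ tends to zero as $\rho\to0$ with $\eta$ fixed, uniformly over the samples under consideration.

By (C.1), the estimated noise variance corresponds to

$$t=\eta\,\tau(\mathbf i)+O(\eta^2)+o_\rho(1).$$

First fix $\eta$ so that Proposition 1(d) applies, all $\rho_j<1$, and the first error is at most $\eta B^{-J}/16$. Then fix $\rho<\min_j\rho_j$ so that $\lambda_0$ is large enough for Proposition 1(d) and the second error is at most $\eta B^{-J}/16$. Neither choice depends on the sample.

Now $|t|\le\eta$, and Proposition 1(c) shows that the picks read $\mathbf i$. By Proposition 1(b), the probe of stage $j$ is inappropriate exactly when $n_j<\bar n$.

**Step 4: the gap.** A new point shares its index with a pick with probability at most $M/Q$. Consequently,

$$V=\sum_{j:\,n_j<\bar n}n_j,\qquad R\ge\sum_{j:\,n_j<\bar n}\frac{\bar n}{N}-\frac MQ .$$

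Writing $F=\sum_j(\bar n-n_j)_+$, we obtain $R-V/N\ge F/N-M/Q$.

Each $n_j$ is binomial, with mean $\bar n$ and variance $(1+o(1))n$. The central limit theorem and uniform integrability give

$$\mathbb EF=(1+o(1))\,M\sqrt{\frac{n}{2\pi}}=(1+o(1))\sqrt{\frac{MN}{2\pi}} .$$

Changing one draw changes $F$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}F\le N/2$. Since $M\to\infty$, Chebyshev's inequality shows that, with probability tending to one,

$$R\ge\frac VN+(1-o(1))\sqrt{\frac{M}{2\pi N}} .$$

Finally, $|T|=M$, and (2) gives

$$\bar\varepsilon(M+V,\delta)\le\frac VN+\frac MN+O\!\left(\sqrt{\frac{\ln N}{N}}\right).$$

The last two terms are $o(\sqrt{M/N})$, because $M=o(N)$ and $M/\ln N\to\infty$. ∎
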